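\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.3in]{geometry}

\newcommand{\iv}[1]{\boldsymbol{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the eigenvalue bounds for sign invariant\\
symmetric tridiagonal interval matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hlad\'{\i}k showed that if the eigenvectors of a symmetric tridiagonal interval matrix have constant signs, then these signs determine matrices at which the exact eigenvalue bounds are attained. We derive this theorem from a single identity that uses only the definition of an eigenvector. Derivatives, simplicity of eigenvalues and limits are not needed. By a separate short argument, we also prove his count of the upper end-points in an extremal matrix, this time with no assumption on eigenvectors.
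\end{abstract}


\section{Introduction}

We study real matrices of the form
\begin{align*}
A=\begin{pmatrix}
 a_1 & b_2    &        &     \\
 b_2 & a_2    & \ddots &     \\
     & \ddots & \ddots & b_n \\
     &        & b_n    & a_n
\end{pmatrix},
\end{align*}
with eigenvalues $\lambda_1(A)\geq\dots\geq\lambda_n(A)$. Letting the parameters vary independently in intervals $\iv{a}_i=[\ul{a}_i,\ol{a}_i]$ and $\iv{b}_i=[\ul{b}_i,\ol{b}_i]$ gives a family $\iv{A}$ of symmetric matrices, called an interval matrix. Its midpoint is denoted by $A_c$. The task is to find
\begin{align*}
\ul{\lambda}_k\coloneqq\inf_{A\in\iv{A}}\lambda_k(A),\qquad
\ol{\lambda}_k\coloneqq\sup_{A\in\iv{A}}\lambda_k(A),
\end{align*}
together with matrices attaining them. Passing to $-\iv{A}$ turns lower bounds into upper ones, so we state the results for $\ol{\lambda}_k$.

Without the tridiagonal structure, the problem is NP-hard \cite{Hla2015,Roh1994}. Results under the assumption that eigenvectors keep their signs go back to Deif \cite{Dei1991}, Rohn and Deif \cite{RohDei1992} and Rohn \cite{Roh1993}. For tridiagonal matrices, Commer\c{c}on \cite{Com1994} obtained exact bounds from the Sturm algorithm, and Jian \cite{Jia2017} found the ranges of $\lambda_1$ and $\lambda_n$ from four real matrices. The theorem that concerns us is the main result of Hlad\'{\i}k \cite[Prop.~3]{Hla2017}: under sign invariancy, a matrix attaining $\ol{\lambda}_k$ can be read off from the $k$th eigenvector of $A_c$.

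The proof in \cite{Hla2017} differentiates $\lambda_k$ with respect to the entries, as do the related arguments in \cite[Thm.~1]{HlaDan2011} and \cite[Sec.~5]{Hla2018}. It rests on the simplicity of the eigenvalues when all $b_i\neq0$, on the differentiability of a simple eigenvalue, and on the formula for its derivative. If some $b_i$ can vanish, a limit argument has to be added. In Section~\ref{sSign} we replace all of this by a direct comparison of two matrices. If $A$ is symmetric, $Ay=\lambda y$ and $Bz=\mu z$, then
\begin{align}\label{eqId}
(\mu-\lambda)\,y^Tz=y^T(Bz)-(Ay)^Tz=y^T(B-A)z.
\end{align}
This identity is classical. It is known as the integral Hellmann--Feynman formula \cite{Parr1964}, and pairing two eigenvectors in this way is a standard means of comparing Perron roots. Our observation is that sign invariancy fixes the sign of every term in \eqref{eqId}, which proves the whole theorem.

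Section~\ref{sGen} is independent of that proof. It treats the companion results \cite[Props.~4 and~5]{Hla2017} and removes sign invariancy from the first of them. There we use the classical count of eigenvalues by negative pivots \cite{Par1998}. The idea of applying such a Sturm-type count to interval data belongs to Commer\c{c}on. We know his paper only from the account in \cite{Hla2017}, and we claim no priority for the recurrence \eqref{eqRec} below.


\section{Preliminaries}

For a vector $x$, let $\sgn(x)\in\{-1,0,1\}^n$ be the vector of the signs of its entries. We call the $k$th eigenvector of $\iv{A}$ \emph{sign invariant with pattern $s$} if every $A\in\iv{A}$ has an eigenvector $x$ for $\lambda_k(A)$ with $\sgn(x)=s$. The pattern may contain zeros, and the eigenvalue may be multiple. In \cite{Hla2017} this property is assumed for all $k$; we need it only for the index under consideration.

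The following notation is used only in Section~\ref{sGen}. Let $\nu(M)$ be the number of negative eigenvalues of a symmetric matrix $M$. Thus $\lambda_k(A)>t$ if and only if $\nu(tI_n-A)\geq k$. By the Courant--Fischer theorem, $\nu(M)$ is the largest dimension of a subspace on which $x^TMx$ is negative definite. Hence $\nu$ is preserved by congruence, and it does not increase when we add a positive semidefinite matrix or pass to a principal submatrix.


\section{Sign invariant case}\label{sSign}

\begin{proposition}[Hlad\'{\i}k's theorem]\label{propMain}
Let the $k$th eigenvector of $\iv{A}$ be sign invariant with pattern $s$. Then $\ol{\lambda}_k=\lambda_k(A^*)$, where $A^*\in\iv{A}$ has the entries
\begin{align}\label{eqRule}
a^*_i\coloneqq\ol{a}_i,\qquad
b^*_i\coloneqq\begin{cases}
\ol{b}_i & \text{if } s_{i-1}s_i>0,\\
\ul{b}_i & \text{otherwise.}
\end{cases}
\end{align}
If no $\iv{b}_i$ has midpoint zero, one can take $s=\sgn(x)$ for any eigenvector $x$ of $A_c$ belonging to $\lambda_k(A_c)$.
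\end{proposition}

\begin{proof}
Let $A\in\iv{A}$. Choose eigenvectors $y$ for $\lambda_k(A)$ and $z$ for $\lambda_k(A^*)$, both with pattern $s$. By \eqref{eqId},
\begin{align*}
\bigl(\lambda_k(A^*)-\lambda_k(A)\bigr)\,y^Tz
=\sum_{i=1}^n(\ol{a}_i-a_i)\,y_iz_i
+\sum_{i=2}^n(b^*_i-b_i)(y_{i-1}z_i+y_iz_{i-1}).
\end{align*}
Here $y_iz_i\geq0$, and $y_{i-1}z_i+y_iz_{i-1}$ has the sign $s_{i-1}s_i$, so every summand is nonnegative by \eqref{eqRule}. Since $y$ and $z$ are nonzero and have the same pattern, $y^Tz>0$. Hence $\lambda_k(A)\leq\lambda_k(A^*)$.

For the last claim, the first $n-1$ equations of $A_cx=\lambda_k(A_c)x$ determine $x_2,\dots,x_n$ successively from $x_1$. So $x$ is unique up to a scalar and $\sgn(x)=\pm s$; both signs give the same $A^*$.
\end{proof}

If we take the opposite end-point of each interval, all summands become nonpositive. Therefore $\ul{\lambda}_k=\lambda_k(2A_c-A^*)$ under the same hypothesis. This justifies the algorithm of \cite{Hla2017}, which finds all bounds in the sign invariant case from the eigenvectors of $A_c$ and $2n$ further eigenvalues of real tridiagonal matrices.

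\begin{remark}
In \cite{Hla2017} the data are first normalized so that $\ul{a}_i\geq0$, $\ul{b}_i\geq0$ and $\ol{b}_i>0$. Then every $\iv{b}_i$ has a positive midpoint, so Proposition~\ref{propMain} contains \cite[Prop.~3]{Hla2017}. The condition for $b_i$ is printed there as $x_ix_{i+1}>0$. Since $b_i$ couples the coordinates $i-1$ and $i$, it should be read as $x_{i-1}x_i>0$, which is also how the example in that paper applies it.
\end{remark}

\begin{remark}
The first part of the proof does not depend on the tridiagonal form. For any symmetric interval matrix whose $k$th eigenvector is sign invariant with pattern $s$, put $a^*_{ij}\coloneqq\ol{a}_{ij}$ if $s_is_j>0$ and $a^*_{ij}\coloneqq\ul{a}_{ij}$ otherwise. All terms of $\sum_{i,j}(a^*_{ij}-a_{ij})y_iz_j$ are again nonnegative, so $\ol{\lambda}_k=\lambda_k(A^*)$. This recovers Deif's description \cite{Dei1991} of the eigenvalue bounds in the symmetric case.
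\end{remark}


\section{General case}\label{sGen}

From now on, $\iv{A}$ is an arbitrary symmetric tridiagonal interval matrix. Let $b_i^-$ and $b_i^+$ be points of $\iv{b}_i$ with the smallest and the largest absolute value, respectively. If $\ul{b}_i\geq0$, they are $\ul{b}_i$ and $\ol{b}_i$. For $J\subseteq\{2,\dots,n\}$, let $A^J\in\iv{A}$ have the diagonal $\ol{a}$, with $b_i=b_i^-$ for $i\in J$ and $b_i=b_i^+$ for $i\notin J$.

We call a real number $t$ \emph{admissible} if it is not an eigenvalue of any leading principal submatrix of any $A^J$, including $A^J$ itself. This excludes only finitely many numbers. For admissible $t$, put $d_1\coloneqq t-\ol{a}_1$ and, for $i=2,\dots,n$,
\begin{align}\label{eqRec}
d_i\coloneqq t-\ol{a}_i-\frac{\beta_i^2}{d_{i-1}},\qquad\text{where}\quad
\beta_i\coloneqq\begin{cases}
b_i^+ & \text{if } d_{i-1}>0,\\
b_i^- & \text{if } d_{i-1}<0.
\end{cases}
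\end{align}
No $d_i$ vanishes. Indeed, if $d_1,\dots,d_{i-1}$ are nonzero, then $d_1,\dots,d_i$ are the first pivots of Gaussian elimination for some $tI_n-A^J$. Their product is a leading principal minor of this matrix, and so it is nonzero.

\begin{proposition}\label{propCount}
For admissible $t$ and $k\in\{1,\dots,n\}$, the following are equivalent:
\begin{itemize}
\item[(i)] $\lambda_k(A)>t$ for some $A\in\iv{A}$;
\item[(ii)] at least $k$ of the numbers $d_1,\dots,d_n$ are negative;
\item[(iii)] $\lambda_k(A^J)>t$ for some $J$ with $|J|=k-1$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $D\coloneqq\diag(d_1,\dots,d_n)$. Given $A\in\iv{A}$, let $L$ be lower bidiagonal with unit diagonal and $L_{i,i-1}\coloneqq-b_i/d_{i-1}$. The matrix $LDL^T$ is tridiagonal, with off-diagonal entries $-b_i$ and diagonal entries $d_1$ and $d_i+b_i^2/d_{i-1}$ for $i\geq2$. Hence
\begin{align}\label{eqLDL}
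tI_n-A=LDL^T+\diag(e_1,\dots,e_n),
\end{align}
where
\begin{align*}
e_1=\ol{a}_1-a_1,\qquad
e_i=\ol{a}_i-a_i+\frac{\beta_i^2-b_i^2}{d_{i-1}}\quad(i\geq2).
\end{align*}
The choice of $\beta_i$ makes every $e_i$ nonnegative. Thus $\nu(tI_n-A)\leq\nu(D)$, and (i) implies (ii).

Assume (ii), and let $j_1<\dots<j_k=m$ be the first $k$ indices $j$ with $d_j<0$. Take $J\coloneqq\{j_1+1,\dots,j_{k-1}+1\}$ and $A\coloneqq A^J$. Then $b_i=\beta_i$ for $2\leq i\leq m$, so $e_1=\dots=e_m=0$. As $L$ is lower triangular, \eqref{eqLDL} shows that the leading submatrix of $tI_n-A^J$ of size $m$ is congruent to $\diag(d_1,\dots,d_m)$. Therefore $\nu(tI_n-A^J)\geq k$, which is (iii).

Finally, (iii) implies (i) because $A^J\in\iv{A}$.
\end{proof}

\begin{proposition}\label{propCard}
For every symmetric tridiagonal interval matrix and every $k$,
\begin{align*}
\ol{\lambda}_k=\max_{|J|=k-1}\lambda_k(A^J).
\end{align*}
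\end{proposition}

\begin{proof}
The maximum is at most $\ol{\lambda}_k$. If it were smaller, an admissible $t$ strictly between the two values would satisfy (i) but not (iii).
\end{proof}

For $\ul{b}\geq0$, this says that $\ol{\lambda}_k$ is attained by choosing the upper end-point in $n-k$ of the intervals $\iv{b}_i$ and the lower one in the remaining $k-1$. That is \cite[Prop.~4]{Hla2017}, now without sign invariancy. For $k=1$ and for $k=n$ there is only one set $J$. Applying these two cases to $\iv{A}$ and $-\iv{A}$ gives the four extremal matrices of \cite{Jia2017} and \cite[Prop.~5]{Hla2017}.

We close the section with time complexity. The survey \cite[Sec.~2]{Hla2018} asks whether the eigenvalue sets of a symmetric tridiagonal interval matrix can be computed in polynomial time. For rational data and a prescribed accuracy $\varepsilon\in(0,1)$, Proposition~\ref{propCount} gives a positive answer.

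Rescale the data and $\varepsilon$ so that all end-points are integers, of absolute value at most $N$, say. All eigenvalues then lie in $[-3N,3N]$. A rational eigenvalue of an integer matrix is an integer, so every non-integer rational number is admissible. Run bisection on $[-3N-\frac23,\,3N+\frac13]$. Each test point $t$ differs from $\frac13$ by a dyadic rational and is therefore admissible. Condition (ii) decides whether $\ol{\lambda}_k>t$ in $\mathcal{O}(n)$ arithmetic operations. The numbers $d_i$ have polynomial bit length, being quotients of minors of a matrix $tI_n-A^J$. Hence each $\ol{\lambda}_k$ is found to within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.


\section{Example}

\begin{example}
Sign invariancy can be dropped from the count of end-points, but not from the midpoint rule of Proposition~\ref{propMain}. Take $k=2$ and
\begin{align*}
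\iv{A}=\begin{pmatrix}
0 & [0,1] & 0\\
[0,1] & 0 & [0,1]\\
0 & [0,1] & [-3,1]
\end{pmatrix}.
\end{align*}
The characteristic polynomial $\lambda^3+\lambda^2-\frac12\lambda-\frac14$ of $A_c$ is positive at $-1$ and negative at $0$, so $\lambda\coloneqq\lambda_2(A_c)$ lies in $(-1,0)$. Its eigenvector satisfies $x_2=2\lambda x_1=2(\lambda+1)x_3$ and thus has the pattern $\pm(-1,1,1)$. Rule \eqref{eqRule} with this pattern selects the first of the matrices
\begin{align*}
A^{\{2\}}=\begin{pmatrix}0&0&0\\0&0&1\\0&1&1\end{pmatrix},\qquad
A^{\{3\}}=\begin{pmatrix}0&1&0\\1&0&0\\0&0&1\end{pmatrix}.
\end{align*}
Their second eigenvalues are $0$ and $1$, respectively. So the rule returns $0$, whereas $\ol{\lambda}_2=1$ by Proposition~\ref{propCard}. At $t=\frac12$, recurrence \eqref{eqRec} gives $(d_1,d_2,d_3)=(\frac12,-\frac32,-\frac12)$, and the proof of Proposition~\ref{propCount} produces the optimal set $J=\{3\}$.
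\end{example}


\section{Conclusion}

Under sign invariancy, the extremal matrices of \cite{Hla2017} are certified by pairing two eigenvectors with the same signs. The argument is purely algebraic, and it covers multiple eigenvalues and zero eigenvector entries with no separate treatment. Without sign invariancy the midpoint rule can fail, but $\ol{\lambda}_k$ is still attained at a matrix $A^J$ with $|J|=k-1$.


\end{document}
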